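\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\ttheta}{\widetilde{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Sharp sample sizes for forward-reverse EM]{Forward-reverse EM algorithm for Markov chains: sharp sample sizes and convergence under heavy tails}
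\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many trajectories the forward-reverse EM (FREM) algorithm of Bayer, Mai and Schoenmakers needs for almost sure convergence. With $M$ trajectories and bandwidth $\eps$ in dimension $d$, the quantity $\min\{M^2\eps^d,M(\eps^d\log\eps^{-d})^{1/2}\}$ has to grow faster than the logarithm of the iteration number $m$. For $\eps=M^{-1/d}$ this means $M\gg(\log m)^2/\log\log m$, whereas the known proof needs superlinear growth. We prove that the condition is sufficient for the original algorithm when the sufficient statistic has exponential moments. After a change of one argument in the E-step, it is also sufficient for heavy-tailed chains without exponential family structure. No smoothness in the state variables is required. A Gaussian random walk shows that the condition is sharp for every choice of bandwidths.
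\end{abstract}

\maketitle

\section{Introduction}

Since its introduction in \cite{DLR}, the EM algorithm has been a standard tool for likelihood inference with missing data. Each iteration computes a conditional expectation of the complete log-likelihood (E-step) and maximizes it (M-step). When the expectation is intractable it can be simulated, as in Monte Carlo EM \cite{WT} or stochastic approximation EM \cite{DLM}. One then has to decide how much simulation each iteration should receive.

We study this question for a Markov chain $X$ in $\R^d$ that is observed only at times $0=n_0<\dots<n_r$, with values $x_0,\dots,x_r$. In terms of the transition densities, the log-likelihood is
\begin{equation}\label{eq:l}
l(\theta)=\sum_{k=1}^r\log p^\theta_{n_{k-1},n_k}(x_{k-1},x_k),\qquad\theta\in\Theta\subset\R^s,
\end{equation}
and the E-step is a sum of expectations over Markov bridges. The FREM algorithm of Bayer, Mai and Schoenmakers \cite{BMS} approximates these in iteration $m$ by $M_m$ forward and $M_m$ reverse trajectories, whose end points are paired by a kernel of bandwidth $\eps_m$. The underlying representations go back to \cite{MSS1,MSS2,BS}, and a version for reaction networks is given in \cite{BMTV}.

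The main result of \cite{BMS}, Theorem 5.3 there, is the almost sure convergence of a stabilized FREM sequence. It assumes a curved exponential family, Gaussian bounds on the transition densities and their first two derivatives, and a smooth sufficient statistic of polynomial growth. Its proof sums mean square errors of order $1/M_m$ and therefore needs $\sum_m1/M_m<\infty$. It builds on the theorem of Fort and Moulines \cite{FM} for Monte Carlo EM, where $L^p$ error bounds lead to the condition $\sum_mM_m^{-p/2}<\infty$; see \cite{Neath} for a survey. Both conditions call for polynomial growth.

We show that convergence is governed by
\begin{equation}\label{eq:Lambda}
\Lambda:=\min\{\lambda,\sqrt{\lambda\nu}\},\qquad\text{where }\lambda:=M^2\eps^d,\quad\nu:=\log\eps^{-d}.
\end{equation}
Write $\Lambda_m$ for its value in iteration $m$. If the sufficient statistic has exponential moments, the algorithm of \cite{BMS} converges whenever $\eps_m\to0$ and
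\begin{equation}\label{eq:sharp}
\sum_me^{-c\Lambda_m}<\infty\quad\text{for every }c>0
\end{equation}
(Theorem~\ref{thm:joined}). If \eqref{eq:sharp} fails, it almost surely fails to converge for a Gaussian random walk (Theorem~\ref{thm:lower}). For nondecreasing $M_m$ and $\eps_m=M_m^{-1/d}$, condition \eqref{eq:sharp} becomes, in every dimension,
\begin{equation}\label{eq:M}
M_m\,\frac{\log\log m}{(\log m)^2}\longrightarrow\infty .
\end{equation}

For statistics of higher polynomial growth, Theorem~\ref{thm:joined} asks for a higher power of $\log m$. We show that no fixed power suffices for all models treated in \cite{BMS} (Proposition~\ref{prop:warning}). This obstacle comes from the way in which the two trajectories are joined. We remove it by evaluating the log-likelihood of each trajectory at its own end point. With this \emph{split} E-step, a compact search set in the M-step and bandwidths that do not vary abruptly, $\Lambda_m/\log m\to\infty$ suffices under a single moment condition of order larger than one (Theorem~\ref{thm:split}). Neither light tails nor an exponential family is needed. For instance, an autoregression with Cauchy noise converges under the same schedules as a Gaussian one.

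The variance of the forward-reverse estimator would suggest $M_m\gg\log m$ in place of \eqref{eq:M}. The true threshold is larger because many reverse trajectories may end next to one atypical forward trajectory. A related localization was proved by Chatterjee and Harel \cite{CH} for the edge count of a random geometric graph, and our lower bound plants a cluster as they do. For the upper bounds, exponential inequalities for $U$-statistics with bounded kernels, such as those in \cite{GLZ}, do not apply. We prove instead a forward-reverse analogue of the classical fact that log-likelihood ratios have exponential upper tails (see, e.g., \cite{WS}). With heavy tails, it shows that an inaccurate E-step is still very unlikely to lower the likelihood by much. An exponential drift argument in the spirit of \cite{Hajek} then gives convergence, although we have no summable bound on the probability of an inaccurate step.

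Section~\ref{sec:recap} recalls the forward-reverse estimator, and Section~\ref{sec:dev} bounds its bias and deviations. The algorithm is defined in Section~\ref{sec:alg}, and its convergence is proved in Section~\ref{sec:conv}. Section~\ref{sec:compl} contains the lower bound and its consequences for the cost. Three examples follow in Section~\ref{sec:appl}.

\section{Recap of the forward-reverse estimator}\label{sec:recap}

Let the one-step densities $p_n^\theta$ be positive. We suppose that every gap between observations contains an unobserved state, since a gap of length one needs no simulation. Fix a gap $k$ and a meeting time $n_{k-1}<n^*<n_k$. The index $k$ is suppressed where possible.

A forward path $u=(u_{n_{k-1}+1},\dots,u_{n^*})$ has end point $\bar u:=u_{n^*}$, and a reverse path $v=(v_{n^*},\dots,v_{n_k-1})$ has end point $\bar v:=v_{n^*}$. With $u_{n_{k-1}}:=x_{k-1}$ and $v_{n_k}:=x_k$, put
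\[
f^\theta(u):=\prod_{n=n_{k-1}}^{n^*-1}p_n^\theta(u_n,u_{n+1}),\qquad
b^\theta(v):=\prod_{n=n^*}^{n_k-1}p_n^\theta(v_n,v_{n+1}).
\]
Their marginals at the end point are $\bar f^\theta=p^\theta_{n_{k-1},n^*}(x_{k-1},\cdot)$ and $\bar b^\theta=p^\theta_{n^*,n_k}(\cdot,x_k)$. The likelihood of the gap is $L(\theta)=\int\bar f^\theta\bar b^\theta$.

The forward chain produces a path $U$ with density $f^\theta$. A reverse chain started in $x_k$ produces a path $V$ and a weight $\cY=\cY^\theta(V)$, namely the ratio of $b^\theta$ to the density of $V$. Thus, as in \cite[Theorem 3.1]{BMS},
\[
\E[\cY\varphi(V)]=\int\varphi(v)b^\theta(v)\,dv\qquad\text{for measurable }\varphi\ge0.
\]
The \emph{canonical} reverse chain moves from $y$ with density proportional to $p_n^\theta(\cdot,y)$ and multiplies the weight by $\int p^\theta_n(z,y)\,dz$. The following is assumed throughout.

\begin{assumption}\label{ass:basic}
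\begin{enumerate}
\item For each gap, $\cY^\theta$, $\bar f^\theta$ and $\bar b^\theta$ are bounded, uniformly for $\theta$ in compact sets. The maps $\theta\mapsto f^\theta$ and $\theta\mapsto b^\theta$ are continuous in $L^1$.
\item The kernel $K$ satisfies $\int K=1$ and $|K(z)|\le C(1+|z|)^{-d-1}$.
\end{enumerate}
\end{assumption}

Bounded weights are also assumed in the error analysis on which \cite{BMS} relies; see \cite[Condition 4.5]{BS}.

Take independent samples $U_1,\dots,U_M$ and $V_1,\dots,V_M$ under $\theta$. Put $K_\eps:=\eps^{-d}K(\cdot/\eps)$, $h(u,v):=\cY(v)K((\bar v-\bar u)/\eps)$ and $h_{ij}:=h(U_i,V_j)$. For a functional $D(u,v)$ define
\begin{gather*}
\hA[D]:=\frac1\lambda\sum_{i,j=1}^Mh_{ij}D(U_i,V_j),\\
A_\eps[D]:=\E\hA[D]=\iint D(u,v)f^\theta(u)K_\eps(\bar v-\bar u)b^\theta(v)\,du\,dv .
\end{gather*}
We write $|A|_\eps$ for $A_\eps$ with $|K|$ in place of $K$, and $A_0[D]$ for the integral of $Df^\theta b^\theta$ over paths with $\bar u=\bar v$. The bridge expectation of $D$ is $A_0[D]/L(\theta)$, and its forward-reverse estimator is $\hA[D]/\hA[1]$. Finally, let $L_\eps(\theta):=A_\eps[1]$, and let $l_\eps:=\sum_k\log L_{k,\eps}$ be the smoothed log-likelihood.

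\section{Bias and deviations of the forward-reverse estimator}\label{sec:dev}

In this section $\theta$ ranges over a compact set $\cK$, and $\eps$ is sufficiently small. The positive constants $C,c$ may change from line to line, but do not depend on $\theta$, $M$, $\eps$ or the deviation parameter $t$. Note that $\Lambda\le\lambda$ and $\Lambda\le M\sqrt{\nu e^{-\nu}}\le M$.

\begin{lemma}\label{lem:bias}
\begin{enumerate}
\item Let $\mathcal D$ be a family of functionals, each of which does not depend on $\bar u$ or does not depend on $\bar v$. Suppose that $|A|_\eps[|D|^{1+a}]$ is bounded uniformly in $D$, $\theta$ and $\eps$ for some $a>0$. Then $A_\eps[D]\to A_0[D]$ uniformly on $\mathcal D\times\cK$, and the functions $\theta\mapsto A_0[D]$ are equicontinuous.
\item The function $l$ is continuous, and $l_\eps\to l$ uniformly on $\cK$. If $K$ has compact support, then $\sup_\cK|l_\eps-l_{\eps'}|\le o(1)\|K_\eps-K_{\eps'}\|_1$ as $\eps,\eps'\to0$.
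\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega(t)$ be the supremum, over $\theta\in\cK$ and $|z|\le t$, of the $L^1$ distance between $f^\theta$ or $b^\theta$ and its translate by $z$ in the end point coordinate. These functions form compact subsets of $L^1$, so $\omega$ is bounded and $\omega(t)\to0$ as $t\to0$.

Let $|D|\le R$. If $D$ does not depend on $\bar v$, substitute $\bar v=\bar u+z$ and use $\bar f^\theta\le C$. If it does not depend on $\bar u$, substitute $\bar u=\bar v-z$ and use $\bar b^\theta\le C$. In both cases
\[
|A_\eps[D]-A_0[D]|\le CR\int|K(z)|\,\omega(\eps|z|)\,dz\longrightarrow0 .
\]
Similarly, $A_0[D]$ changes by at most $CR(\|f^\theta-f^{\theta'}\|_1+\|b^\theta-b^{\theta'}\|_1)$ when $\theta$ is replaced by $\theta'$. Applying the bounded case to $|D|^{1+a}\wedge R$ shows that the moment bound also holds for $A_0$. Hence truncation of $D$ at level $R$ causes errors of at most $CR^{-a}$, which proves (1).

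The first two claims in (2) follow with $D=1$, because $L>0$. For the last one, put $J(z):=\int\bar f^\theta(x)\bar b^\theta(x+z)\,dx$. Then $|J(z)-J(0)|\le C\omega(|z|)$ and
\[
L_\eps(\theta)-L_{\eps'}(\theta)=\int(K_\eps-K_{\eps'})(z)\,(J(z)-J(0))\,dz.\qedhere
\]
\end{proof}

The remaining results of this section do not use $\int K=1$. We first bound the total weight that one trajectory can collect.

\begin{lemma}\label{lem:degree}
There are a number $N=C\lambda/\Lambda$ and events $\cE_U$, $\cE_V$, determined by the forward and the reverse sample respectively, such that
\[
\sup_v\sum_i|h(U_i,v)|\le N\ \text{ on }\cE_U,\qquad\sup_u\sum_j|h(u,V_j)|\le N\ \text{ on }\cE_V,
\]
and $\cE:=\cE_U\cap\cE_V$ satisfies $\PP(\cE^c)\le2e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Partition $\R^d$ into cubes $I$ of side $\eps$, and let $n:=\lceil6\lambda/\Lambda\rceil\ge6$. Let $C_0$ bound $\cY$, and put $w_j^I:=\cY(V_j)\one\{\bar V_j\in I\}/C_0\in[0,1]$. The means $\mu_I:=\E w_j^I$ satisfy $\mu_I\le C\eps^d$ and $\sum_I\mu_I\le1$. Let $\cE_V$ be the event that $\sum_jw_j^I<2n$ for all $I$.

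If $\sum_jw^I_j\ge2n$, then the sum of $w^I_{j_1}\cdots w^I_{j_n}$ over ordered $n$-tuples of distinct indices is at least $n^n$. Markov's inequality therefore gives
\[
\PP(\cE_V^c)\le\sum_I(M\mu_I/n)^n\le e^{\nu}(CM\eps^d/n)^n.
\]
Since $M\eps^d=\sqrt\lambda\,e^{-\nu/2}$ and $n\ge\sqrt{\lambda/\nu}$, we have $CM\eps^d/n\le e^{-\nu/3}$ for small $\eps$. Thus
\[
\PP(\cE_V^c)\le e^{\nu-n\nu/3}\le e^{-n\nu/6}\le e^{-\lambda\nu/\Lambda}\le e^{-\Lambda}.
\]
Define and bound $\cE_U$ in the same way, with $w_i^I:=\one\{\bar U_i\in I\}$. The bounds on the sums of $|h|$ follow because $\sum_I\sup_{y\in I}|K(\pm(y-x)/\eps)|\le C$ for all $x$.
\end{proof}

Call a pair of functions $\alpha(u)$, $\beta(v)$ \emph{admissible} with constant $C_0$ if the measures
\[
\E[e^{\alpha(U)};\bar U\in dx]\qquad\text{and}\qquad\E[\cY e^{\beta(V)};\bar V\in dy]
\]
have total mass and Lebesgue density at most $C_0$. Then $|A|_\eps[e^{\alpha+\beta}]\le C_0^2\|K\|_1$. The next inequality is our main tool. It requires no lower bound on $D$, and its deviation term is linear in $t$.

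\begin{theorem}\label{thm:onesided}
Let $K\ge0$ and $D(u,v)\le\alpha(u)+\beta(v)$ for an admissible pair. Then for all $t\ge0$,
\[
\PP\Bigl(\cE\cap\bigl\{\hA[D]>A_\eps[e^D-1]+Ct/\Lambda\bigr\}\Bigr)\le4e^{-t},
\]
where $C$ depends on $D$, $\alpha$, $\beta$ only through the admissibility constant.
\end{theorem}

\begin{proof}
Write $D=D_1+D_2$ with $D_1:=D\one\{\alpha\ge\beta\}$. Put $Z:=e^{D_1/2}-1$, so that $|Z|\le1+e^{\alpha(u)}$, and let $\varphi(v):=\E[h(U,v)Z(U,v)]$.

On $\cE_V$ the numbers $h(u,V_j)/N$ are nonnegative with sum at most one. Convexity gives, for every $u$,
\[
\exp\Bigl(\frac1{2N}\sum_jh(u,V_j)D_1(u,V_j)\Bigr)\le1+\frac1N\sum_jh(u,V_j)Z(u,V_j).
\]
The $U_i$ are independent, so on $\cE_V$
\[
\E\Bigl[\exp\Bigl(\frac{\lambda}{2N}\hA[D_1]\Bigr)\Bigm|V_1,\dots,V_M\Bigr]\le\exp\Bigl(\frac MN\sum_j\varphi(V_j)\Bigr).
\]
Hence on $\cE_V$, outside an event of probability at most $e^{-t}$,
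\begin{equation}\label{eq:first}
\lambda\hA[D_1]\le2M\sum_j\varphi(V_j)+2Nt .
\end{equation}

By admissibility and Assumption~\ref{ass:basic}, both $|\varphi(v)|$ and $\E h(U,v)$ are at most $C_1\eps^d$ for all $v$. The Cauchy--Schwarz inequality then yields $\E\varphi(V)^2\le C_1\eps^d\E[hZ^2]$, where $h$ and $Z$ are evaluated at $(U,V)$. Let $\zeta:=1/(2C_1\eps^d)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $2Z+Z^2=e^{D_1}-1$, we get
\[
\log\E e^{\zeta\varphi(V)}\le\zeta\E[hZ]+\frac\zeta2\E[hZ^2]=\frac\zeta2\,\eps^dA_\eps[e^{D_1}-1].
\]
So outside another event of probability at most $e^{-t}$,
\[
\sum_j\varphi(V_j)\le\frac{M\eps^d}2A_\eps[e^{D_1}-1]+2C_1\eps^dt .
\]
Inserting this into \eqref{eq:first} gives
\[
\hA[D_1]\le A_\eps[e^{D_1}-1]+\Bigl(\frac{4C_1}M+\frac{2N}\lambda\Bigr)t\le A_\eps[e^{D_1}-1]+\frac{Ct}\Lambda .
\]
Since $|e^{D_2/2}-1|\le1+e^{\beta(v)}$, the same argument with the two samples exchanged gives this bound for $D_2$ on $\cE_U$. Add the two bounds and use $(e^{D_1}-1)+(e^{D_2}-1)=e^D-1$.
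\end{proof}

\begin{corollary}\label{cor:two}
Let $K$ be as in Assumption~\ref{ass:basic}, possibly signed.
\begin{enumerate}
\item Let $|F|\le(1+\alpha+\beta)^\kappa$ for some $\kappa\ge1$ and an admissible pair $\alpha,\beta\ge0$. For each $\delta>0$ there are $C,c>0$ with
\[
\PP\bigl(|\hA[F]-A_\eps[F]|>\delta\bigr)\le C\exp(-c\Lambda^{1/\kappa}).
\]
\item If $|A|_\eps[|F|^{1+a}]\le C$, then $\E|\hA[F]-A_\eps[F]|\le C\Lambda^{-a/(2+2a)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume $\Lambda\ge1$. Treating $K^+$ and $K^-$ separately, we may also assume $K\ge0$.

(1) Put $H:=1+\alpha+\beta$, $R:=\Lambda^{1/\kappa}$ and $F_R:=F\one\{H\le R\}$. Since $A_\eps[e^H]\le C$, we have $\E|(\hA-A_\eps)[F-F_R]|\le Ce^{-R/2}$, and Markov's inequality takes care of $F-F_R$. For $0<\eta\le1/2$ let $\tau:=\eta R^{1-\kappa}$ and $D:=\pm\tau F_R$. Then $|D|\le H/2$, so
\[
A_\eps[e^D-1]\le A_\eps[D]+\tau^2A_\eps[H^{2\kappa}e^{H/2}]\le A_\eps[D]+C\tau^2 .
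\]
Apply Theorem~\ref{thm:onesided} with the pair $(1+\alpha,\beta)$ and $t=\eta^2R$. Outside an event of probability at most $8e^{-\eta^2R}+2e^{-\Lambda}$,
\[
|(\hA-A_\eps)[F_R]|\le C\tau+\frac{Ct}{\tau\Lambda}\le C\eta .
\]
Here $C$ does not depend on $\eta$, so it remains to choose $\eta$ small.

(2) Truncation of $F$ at level $R$ costs at most $CR^{-a}$. In the variance of $\lambda\hA[F\one\{|F|\le R\}]$, the $M^2$ diagonal terms are each at most $CR^2\eps^d$. The at most $2M^3$ terms sharing one index are each at most $CR^2\eps^{2d}$, and the others vanish. After division by $\lambda^2$ the variance is at most $CR^2(1/\lambda+1/M)\le CR^2/\Lambda$. Take $R=\Lambda^{1/(2+2a)}$.
\end{proof}

\section{Two versions of the forward-reverse EM algorithm}\label{sec:alg}

For each gap put
\[
\Delta^{\theta',\theta}(u,v):=\log\frac{f^{\theta'}(u)}{f^\theta(u)}+\log\frac{b^{\theta'}(v)}{b^\theta(v)} .
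\]
The exact E-step computes $Q(\theta',\theta):=\sum_kA_{k,0}[\Delta_k^{\theta',\theta}]/L_k(\theta)$, with $A_{k,0}$ taken under $\theta$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
l(\theta')-l(\theta)\ge Q(\theta',\theta).
\end{equation}

Fix deterministic sample sizes $M_m$ and bandwidths $\eps_m\in(0,1)$ with $\eps_m\to0$. Iteration $m$ draws fresh samples under $\theta_m$ for each gap. We denote by $\cF_m$ the history before these samples are drawn. Let $v^u$ be the path $v$ with its end point replaced by $\bar u$.

\begin{description}
\item[Joined E-step] Evaluate $\hQ_m(\theta'):=\sum_k\hA_k[\Delta_k^{\theta',\theta_m}(u,v^u)]/\hA_k[1]$.
\item[Split E-step] Evaluate $\hQ_m(\theta'):=\sum_k\hA_k[\Delta_k^{\theta',\theta_m}(u,v)]/\hA_k[1]$.
\end{description}
The joined step is that of \cite{BMS}, up to a term that does not depend on $\theta'$. The split step uses the same trajectories and weights. It differs in one argument of one transition density per gap.

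\subsubsection*{Stabilization}
We use the truncation device of \cite{CGG}. Let $\cK_0\subset\cK_1\subset\dots\subset\Theta$ be compact sets such that every compact subset of $\Theta$ lies in one of them. Start from $\theta_0\in\cK_0$ and $p_0:=0$. Let $B(\theta)\subset\Theta$ be a search set containing $\theta$; the usual choice is $B(\theta)=\Theta$.

\begin{description}
\item[Stable M-step] Let $\ttheta_{m+1}$ be a measurably chosen maximizer of $\hQ_m$ over $B(\theta_m)$. If $\ttheta_{m+1}\in\cK_{p_m}$, set $\theta_{m+1}:=\ttheta_{m+1}$ and $p_{m+1}:=p_m$. Otherwise set $\theta_{m+1}:=\theta_0$ and $p_{m+1}:=p_m+1$.
\end{description}
If a denominator vanishes or there is no maximizer, we also reset, and put $l(\ttheta_{m+1}):=-\infty$. The truncation set is indexed by the number of resets, as in the result of \cite{FM} that is invoked in \cite{BMS}; the display in \cite{BMS} has the index $m$ instead.

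The stationary set of the exact algorithm is
\[
\Gamma:=\{\theta:\gamma(\theta)=0\},\qquad\text{where }\gamma(\theta):=\sup_{\theta'\in B(\theta)}Q(\theta',\theta)\ge0 .
\]

\section{Almost sure convergence with polylogarithmic sample sizes}\label{sec:conv}

\subsection{Model setting}

\begin{assumption}\label{ass:level}
The sets $\{l\ge c\}$, $c\in\R$, are compact. The set $l(\Gamma)$ is bounded or has empty interior.
\end{assumption}

We say that the stable FREM sequence \emph{converges} if, almost surely,
\begin{enumerate}
\item[(C1)] $\lim_mp_m<\infty$, so that $(\theta_m)$ stays in a compact set;
\item[(C2)] $\operatorname{dist}(l(\theta_m),l(\Gamma))\to0$;
\item[(C3)] if $l(\Gamma)$ has empty interior, then $l(\theta_m)$ has a limit and $\operatorname{dist}(\theta_m,\Gamma)\to0$.
\end{enumerate}
These are the three conclusions of \cite[Theorem 5.3]{BMS}, where the hypothesis of (C3) is obtained from Sard's theorem. Indeed, suppose that $\theta\in\Gamma$ is interior to $B(\theta)$ and that $l$ and $Q(\cdot,\theta)$ are differentiable at $\theta$. Then $\nabla l(\theta)=0$, because \eqref{eq:jensen} is an equality at $\theta'=\theta$. The critical values of a $C^s$ function on an open subset of $\R^s$ form a null set.

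Both convergence theorems rest on one criterion. Call step $m$ a \emph{$(\cK,\delta)$-failure} if
\[
\theta_m\in\cK\quad\text{and}\quad l(\ttheta_{m+1})<l(\theta_m)+\gamma(\theta_m)-\delta .
\]
For $l_1<l_2$, a \emph{descent through $[l_1,l_2]$} is a run of steps $m,\dots,m+n$, $n\ge0$, such that $l(\theta_m)\ge l_2$, $l(\ttheta_{m+n+1})\le l_1$, and
\[
\theta_j=\ttheta_j,\quad l_1<l(\theta_j)<l_2\qquad\text{for }m<j\le m+n .
\]
The next lemma adapts the Lyapunov argument of \cite{FM}. It allows infinitely many failures.

\begin{lemma}\label{lem:crit}
Let Assumption~\ref{ass:level} hold and let $\gamma$ be continuous. The stable FREM sequence converges if the following two conditions hold.
\begin{enumerate}
\item[(a)] For every compact $\cK$ and $\delta>0$, the probability of a $(\cK,\delta)$-failure at step $m$, given $\cF_m$, is bounded by a deterministic sequence tending to zero.
\item[(b)] For every interval $[l_1,l_2]$ disjoint from $l(\Gamma)$, there are almost surely only finitely many descents through it.
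\end{enumerate}
\end{lemma}

\begin{proof}
The set $l(\Gamma)$ is closed, since $\gamma$ is continuous and the level sets are compact. Hence there is an interval $[l_1,l_2]$ disjoint from it with $l_2\le l(\theta_0)$. If $p_m\to\infty$, then eventually $\{l\ge l_1\}\subset\cK_{p_m}$. From then on every run between two resets contains a descent through $[l_1,l_2]$. By (b), this proves (C1).

Apply (b) to all intervals with rational end points that are disjoint from $l(\Gamma)$. It follows that, almost surely, either $l(\theta_m)$ has a limit, or $[\liminf l(\theta_m),\limsup l(\theta_m)]$ is a nondegenerate interval contained in $l(\Gamma)$. In the second case (C2) holds and the hypothesis of (C3) does not.

Consider the first case. Suppose that $\theta_m\in\cK_j$ and $\gamma(\theta_m)\ge2\delta$ infinitely often, for some $j$ and rational $\delta>0$. By (a) and the conditional Borel--Cantelli lemma, infinitely many of these steps satisfy $l(\ttheta_{m+1})\ge l(\theta_m)+\delta$. As $\ttheta_{m+1}=\theta_{m+1}$ eventually, this contradicts the existence of the limit. So $\gamma(\theta_m)\to0$. Compactness now gives $\operatorname{dist}(\theta_m,\Gamma)\to0$ and $\lim l(\theta_m)\in l(\Gamma)$.
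\end{proof}

For an interval $[l_1,l_2]$ disjoint from $l(\Gamma)$, compactness provides a number $\gamma_0>0$ with
\begin{equation}\label{eq:gamma0}
\gamma(\theta)\ge\gamma_0\qquad\text{whenever }l(\theta)\in[l_1,l_2].
\end{equation}

\subsection{The joined E-step}

\begin{assumption}\label{ass:exp}
\begin{enumerate}
\item Up to a term not depending on $\theta$, the complete log-likelihood of gap $k$ is $\phi_k(\theta)+\langle S_k,\psi(\theta)\rangle$. Here $S_k$ is an $\R^q$-valued function of the path in the gap, and $\phi_k$, $\psi$ are continuous.
\item There is $\kappa\ge1$ with the following property. For each compact $\cK$ and each gap there are $\alpha,\beta\ge0$, admissible uniformly in $\theta\in\cK$, such that $|S_k(u,v^u)|\le C(1+\alpha(u)+\beta(v))^\kappa$.
\item Let $g(\theta):=\sum_kA_{k,0}[S_k]/L_k(\theta)$ and $\phi:=\sum_k\phi_k$. On an open neighborhood of $g(\Theta)$ there is a continuous map $\bar\theta$ such that $\bar\theta(\sigma)$ maximizes $\phi+\langle\sigma,\psi\rangle$ over $\Theta$. The M-step has $B(\theta)=\Theta$ and uses this maximizer where it is defined.
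\end{enumerate}
\end{assumption}

Suppose, as in \cite[Assumption 5.2]{BMS}, that $p_n^\theta(x,y)\le Ce^{-c|x-y|^2}$ and that the statistic grows at most like a polynomial of degree $\ell$. Then $f^\theta(u)\le Ce^{-c|u|^2}$ and $b^\theta(v)\le Ce^{-c|v|^2}$. So (2) holds with $\alpha=c|u|^2/2$, $\beta=c|v|^2/2$ and $\kappa=\max\{1,\ell/2\}$. If the densities are continuous in $\theta$, Assumption~\ref{ass:basic}(1) then holds for the canonical reverse chain. The derivative bounds of \cite{BMS} are not needed.

\begin{theorem}\label{thm:joined}
Let Assumptions~\ref{ass:basic}, \ref{ass:level} and \ref{ass:exp} hold. If $\eps_m\to0$ and
\[
\sum_m\exp(-c\Lambda_m^{1/\kappa})<\infty\qquad\text{for every }c>0,
\]
then the stable FREM sequence with the joined E-step converges.
\end{theorem}

\begin{proof}
The functionals $S_k(u,v^u)$ do not depend on $\bar v$, and their second moments under $|A|_\eps$ are locally uniformly bounded. By Lemma~\ref{lem:bias}, $g$ is continuous. Hence so are $T:=\bar\theta\circ g$ and $\gamma(\theta)=Q(T(\theta),\theta)$.

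Let $\widehat g_m:=\sum_k\hA_k[S_k(u,v^u)]/\hA_k[1]$, so that $\ttheta_{m+1}=\bar\theta(\widehat g_m)$ whenever the right side is defined. Fix a compact $\cK$ and $\delta'>0$. Apply Lemma~\ref{lem:bias} and Corollary~\ref{cor:two}(1) to the constant $1$ and to the components of $S_k$. Since $\min_\cK L_k>0$, for large $m$ we have on $\{\theta_m\in\cK\}$
\begin{equation}\label{eq:gdev}
\PP\bigl(|\widehat g_m-g(\theta_m)|\le\delta'\bigm|\cF_m\bigr)\ge1-C\exp(-c\Lambda_m^{1/\kappa}).
\end{equation}
The function $l\circ\bar\theta$ is uniformly continuous near $g(\cK)$, and $l\circ T\ge l+\gamma$ by \eqref{eq:jensen}. So for every $\delta>0$ the conditional probability of a $(\cK,\delta)$-failure is at most $C\exp(-c\Lambda_m^{1/\kappa})$. This gives (a), and it shows that there are almost surely only finitely many such failures.

Take $\cK=\{l\ge l_1\}$ and $\delta<\min\{\gamma_0,l_2-l_1\}$. By \eqref{eq:gamma0}, the last step of every descent through $[l_1,l_2]$ is a $(\cK,\delta)$-failure. This gives (b).
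\end{proof}

\begin{remark}
In \cite{BMS} the conclusions refer to the set $\Gamma'\subset\Gamma$ of fixed points of $T$. They hold for $\Gamma'$ as well. The convex function $\sigma\mapsto\sup_\Theta(\phi+\langle\sigma,\psi\rangle)$ has the continuous subgradient $\psi\circ\bar\theta$, so it is differentiable near $g(\Theta)$. For $\theta\in\Gamma$, both $\theta$ and $T(\theta)$ are maximizers at $\sigma=g(\theta)$, and hence they have the same values of $\psi$ and $\phi$. It follows that $T(\Gamma)\subset\Gamma'$ and $l(\Gamma)=l(\Gamma')$. Finally, $\theta_{m+1}-T(\theta_m)\to0$ almost surely by \eqref{eq:gdev} and (C1).
\end{remark}

\subsection{The split E-step}
We now drop both the exponential family and the exponential moments.

\begin{assumption}\label{ass:split}
\begin{enumerate}
\item There are $a\in(0,1]$ and a continuous map $\Psi:\Theta\to\R^q$ with the following property. For each compact $\cK$ and each gap there are functions $G_1(u),G_2(v)\ge0$ such that, for $\theta',\theta''\in\cK$,
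\[
\Bigl|\log\frac{f^{\theta'}}{f^{\theta''}}\Bigr|\le G_1|\Psi(\theta')-\Psi(\theta'')|^a,\qquad
\Bigl|\log\frac{b^{\theta'}}{b^{\theta''}}\Bigr|\le G_2|\Psi(\theta')-\Psi(\theta'')|^a,
\]
and $\sup_{\theta\in\cK}\bigl(\int G_1^{1+a}f^\theta+\int G_2^{1+a}b^\theta\bigr)<\infty$.
\item The kernel is nonnegative and has compact support.
\item The sets $B(\theta)$ are compact and depend continuously on $\theta$ in the Hausdorff metric.
\end{enumerate}
\end{assumption}

If the one-step densities form curved exponential families, (1) only asks for a locally bounded moment of order $1+a$ of their statistics. In (3) one can take $B(\theta)=\Theta$ if $\Theta$ is compact, and closed balls around $\theta$ if $\Theta$ is open.

\begin{theorem}\label{thm:split}
Let Assumptions~\ref{ass:basic}, \ref{ass:level} and \ref{ass:split} hold. If $\eps_m\to0$,
\begin{equation}\label{eq:sched}
\frac{\Lambda_m}{\log m}\to\infty\qquad\text{and}\qquad\|K_{\eps_{m+1}}-K_{\eps_m}\|_1=O\Bigl(\frac{\log\Lambda_m}{\log m}\Bigr),
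\end{equation}
then the stable FREM sequence with the split E-step converges.
\end{theorem}

The second condition in \eqref{eq:sched} holds automatically if $\Lambda_m\ge m^c$ for some $c>0$. For a Lipschitz kernel it also holds if $\eps_{m+1}/\eps_m=1+O(1/\log m)$.

\begin{proof}
Fix a compact $\cK$. The set $\cK':=\bigcup_{\theta\in\cK}B(\theta)$ is compact. Take $G_1,G_2$ for $\cK'$ and put $G:=1+G_1+G_2$. Since $\bar f^\theta$ and $\bar b^\theta$ are bounded,
\begin{equation}\label{eq:Gmom}
A_\eps[G^{1+a}]\le C\qquad\text{for all }\theta\in\cK'\text{ and all }\eps .
\end{equation}
Below $m$ is large, and conditional estimates are made on $\{\theta_m\in\cK\}$.

\emph{Step 1: failures are unlikely.}
Lemma~\ref{lem:bias}(1) applies to each of the two terms of $\Delta^{\theta',\theta''}$, $\theta',\theta''\in\cK'$. Together with the H\"older bounds, it shows that $Q$ is jointly continuous. Hence $\gamma$ is continuous.

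Given $\delta>0$, choose a finite subset of $\cK'$ whose image is a sufficiently fine net of $\Psi(\cK')$. Apply Corollary~\ref{cor:two}(2) to $1$, to $G$, and to $\Delta^{\theta',\theta_m}$ for $\theta'$ in this subset. Lemma~\ref{lem:bias} controls the bias, and the H\"older bounds extend the estimate from the subset to $\cK'$. We obtain
\[
\sup_{\theta'\in\cK'}|\hQ_m(\theta')-Q(\theta',\theta_m)|\le\delta/2
\]
with conditional probability at least $1-C\Lambda_m^{-c}$. On this event $Q(\ttheta_{m+1},\theta_m)\ge\gamma(\theta_m)-\delta$. By \eqref{eq:jensen}, the event $F_m$ of a $(\cK,\delta)$-failure at step $m$ therefore satisfies
\begin{equation}\label{eq:fail}
\PP(F_m\mid\cF_m)\le C\Lambda_m^{-c}.
\end{equation}
This proves (a). The bound is not summable for the schedules of interest.

\emph{Step 2: a loss of likelihood has an exponential tail.}
Let $\cG_m$ be the event that $\theta_m\in\cK$ and that, for each gap, $\cE$ holds and $\hA_k[1]\ge\frac12\min_\cK L_k$. On $\cG_m$ the maximizer $\ttheta_{m+1}$ exists. By Lemmas~\ref{lem:bias} and \ref{lem:degree} and Corollary~\ref{cor:two}(1) with $F=1$,
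\begin{equation}\label{eq:good}
\sum_m\PP(\{\theta_m\in\cK\}\setminus\cG_m)\le C+C\sum_me^{-c\Lambda_m}<\infty .
\end{equation}

Write $\theta,\eps,\Lambda$ for $\theta_m,\eps_m,\Lambda_m$. For one gap and $\theta'\in\cK'$ put
\[
D^{\theta'}:=\Delta^{\theta',\theta}-\log\frac{L_\eps(\theta')}{L_\eps(\theta)} .
\]
The reason for splitting is the exact identity $A_\eps[\exp\Delta^{\theta',\theta}]=L_\eps(\theta')$, which gives
\[
A_\eps\bigl[\exp(D^{\theta'})-1\bigr]=0.
\]
Moreover $D^{\theta'}\le\alpha+\beta$ with $\alpha=C+\log(f^{\theta'}/f^\theta)$ and $\beta=\log(b^{\theta'}/b^\theta)$. The corresponding end point densities are $e^C\bar f^{\theta'}$ and $\bar b^{\theta'}$, so this pair is admissible uniformly in $\theta$ and $\theta'$.

The same identity under $\theta''$, Jensen's inequality and \eqref{eq:Gmom} give
\[
\log L_\eps(\theta')-\log L_\eps(\theta'')\ge-C|\Psi(\theta')-\Psi(\theta'')|^a .
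\]
Exchanging $\theta'$ and $\theta''$, we conclude that
\begin{equation}\label{eq:holder}
|D^{\theta'}-D^{\theta''}|\le CG\,|\Psi(\theta')-\Psi(\theta'')|^a .
\end{equation}

For $t\ge0$ choose at most $C(\Lambda e^t)^{q/a}$ points of $\cK'$ such that every $\theta'\in\cK'$ satisfies $|\Psi(\theta')-\Psi(\theta'')|^a\le e^{-t}/\Lambda$ for one of these points $\theta''$. Apply Theorem~\ref{thm:onesided} at each of them, with $t+(q/a)(t+\log\Lambda)$ in place of $t$. By Markov's inequality, $\hA[G]\le e^t$ except with probability $Ce^{-t}$. In view of \eqref{eq:holder}, on $\cE$ and outside an event of conditional probability at most $Ce^{-t}$,
\[
\sup_{\theta'\in\cK'}\hA[D^{\theta'}]\le C(t+\log\Lambda)/\Lambda .
\]
On $\cG_m$ we may divide by $\hA[1]$ and sum over the gaps. This gives
\[
\hQ_m(\theta')\le l_\eps(\theta')-l_\eps(\theta_m)+C(t+\log\Lambda)/\Lambda\qquad\text{for all }\theta'\in\cK' .
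\]
Now take $\theta'=\ttheta_{m+1}$, for which $\hQ_m(\ttheta_{m+1})\ge\hQ_m(\theta_m)=0$. With
\[
\xi_m:=l_{\eps_m}(\theta_m)-l_{\eps_{m+1}}(\ttheta_{m+1}),\qquad
\rho_m:=C\frac{\log\Lambda_m}{\Lambda_m}+\sup_{\cK'}|l_{\eps_{m+1}}-l_{\eps_m}|,
\]
we have shown that
\begin{equation}\label{eq:tail}
\PP\bigl(\cG_m\cap\{\xi_m>\rho_m+Ct/\Lambda_m\}\bigm|\cF_m\bigr)\le Ce^{-t},\qquad t\ge0 .
\end{equation}
By Lemma~\ref{lem:bias}(2) and \eqref{eq:sched},
\begin{equation}\label{eq:rho}
\rho_m\to0\qquad\text{and}\qquad\rho_m\log m=o(\log\Lambda_m).
\end{equation}

\emph{Step 3: there are finitely many descents.}
Let $[l_1,l_2]$ be disjoint from $l(\Gamma)$. A descent through this interval contains a descent through each subinterval, so we may assume $\delta:=l_2-l_1\le\gamma_0/2$. Use Steps 1 and 2 with $\cK=\{l\ge l_1\}$ and this $\delta$. By \eqref{eq:gamma0}, a step that starts in $\{l_1<l<l_2\}$ and is not a failure has $l(\ttheta_{j+1})>l_2$. Hence in a descent with steps $m,\dots,m+n$, all the events $F_{m+1},\dots,F_{m+n}$ occur.

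By \eqref{eq:good} it suffices to count descents in which $\cG_m,\dots,\cG_{m+n}$ occur. In such a descent the $\xi_j$ telescope. Since $l_\eps\to l$ uniformly on $\cK'$, for large $m$ we have
\[
\sum_{j=m}^{m+n}\xi_j=l_{\eps_m}(\theta_m)-l_{\eps_{m+n+1}}(\ttheta_{m+n+1})\ge\delta/2 .
\]
Put $\tau:=(8/\delta)\log m$. For $j\ge m$ we have $\tau\le(8/\delta)\log j=o(\Lambda_j)$. Integrating \eqref{eq:tail} thus gives
\[
\E[e^{2\tau\xi_j}\one_{\cG_j}\mid\cF_j]\le Ce^{2\tau\rho_j}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:fail} and \eqref{eq:rho}, for large $m$ and all $j>m$,
\begin{gather*}
\E[e^{\tau\xi_m}\one_{\cG_m}]\le Ce^{\tau\rho_m}\le Ce^{\tau\delta/4},\\
\E[e^{\tau\xi_j}\one_{\cG_j\cap F_j}\mid\cF_j]\le Ce^{\tau\rho_j}\Lambda_j^{-c/2}\le\tfrac12 .
\end{gather*}
So the probability that such a descent starts at step $m$ is at most
\[
e^{-\tau\delta/2}\sum_{n\ge0}\E\Bigl[e^{\tau\xi_m}\one_{\cG_m}\prod_{j=m+1}^{m+n}e^{\tau\xi_j}\one_{\cG_j\cap F_j}\Bigr]\le Ce^{-\tau\delta/4}=Cm^{-2}.
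\]
The Borel--Cantelli lemma gives (b), and Lemma~\ref{lem:crit} completes the proof.
\end{proof}

\section{Sharpness and complexity of the FREM algorithm}\label{sec:compl}

From now on $K$ is nonnegative, compactly supported, and bounded away from zero on a ball $\{|z|\le r_0\}$.

\subsection{A lower bound}
Consider $X_{n+1}=X_n+\sqrt\theta\,\zeta_{n+1}$ with independent standard normal vectors $\zeta_n$ in $\R^d$, and let $\Theta=B(\theta)=[1/2,2]$. The data are $X_0=0$ and $X_3=y$ with $|y|^2=3d$. We take $n^*=2$ and the canonical reverse chain, for which $\cY=1$.

The statistic is $S=\sum_{n=0}^2|X_{n+1}-X_n|^2$, and $\bar\theta(\sigma)$ is the point of $\Theta$ nearest to $\sigma/(3d)$. One computes $g(\theta)=d+2d\theta$ and $T(\theta)=(1+2\theta)/3$. Thus $\Gamma=\{1\}$, and $1$ is the unique maximizer of $l$. This model satisfies Assumptions 5.1 and 5.2 of \cite{BMS}, as well as all assumptions above with $\kappa=1$.

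\begin{theorem}\label{thm:lower}
In this model let $\theta_0\ne1$ and $\eps_m\to0$. Suppose that $\sum_me^{-c_0\Lambda_m}=\infty$ for some $c_0>0$. Then there is $\delta>0$ such that, for either E-step, almost surely $|\theta_m-1|>\delta$ infinitely often. In particular, (C2) and (C3) fail almost surely.
\end{theorem}

\begin{proof}
Condition on $\cF_m$ for large $m$, and drop the index $m$. For a forward path $u=(u_1,u_2)$ we have
\[
|u_1|^2+|u_2-u_1|^2=\theta\chi(u)+|u_2|^2/2,\qquad\chi(u):=2|u_1-u_2/2|^2/\theta .
\]
The variables $\chi_i:=\chi(U_i)$ are independent, $\chi^2_d$-distributed, and independent of all end points. For either E-step, the estimate of $S$ therefore has the form
\[
\widehat g=\theta\sum_i\omega_i\chi_i+\Sigma,\qquad\omega_i:=\frac{\sum_jh_{ij}}{\sum_{i',j}h_{i'j}},
\]
where $\Sigma$ and the $\omega_i$ depend only on the end points. Fix $\eta\in(0,1)$. We claim that, with $c$ independent of $\eta$,
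\begin{equation}\label{eq:plant}
\PP\bigl(\hA[1]=0\text{ or }\max\nolimits_i\omega_i\ge c\eta/\Lambda\bigr)\ge\tfrac12e^{-8\eta\Lambda}.
\end{equation}

Suppose first that $\eta\lambda\le\Lambda$. The number of pairs with $h_{ij}>0$ has mean at most $C\lambda$, so it is at most $2C\lambda$ with probability at least $1/2$. In that event either there is no such pair, or some $\omega_i$ is at least $1/(2C\lambda)\ge c\eta/\Lambda$.

Suppose next that $\eta\lambda>\Lambda$. Then $\Lambda=\sqrt{\lambda\nu}\ge1$. The integer $n:=\lceil\eta\lambda/\Lambda\rceil\le2\eta\sqrt{\lambda/\nu}$ satisfies $n\nu\le2\eta\Lambda$, and $n\le M$ for small $\eps$. The points $\bar U_1,\bar V_1,\dots,\bar V_n$ all lie in $\{|z|\le r_0\eps/2\}$ with probability at least
\[
(c\eps^d)^{n+1}\ge e^{-4n\nu}\ge e^{-8\eta\Lambda}.
\]
On this event $\sum_jh_{1j}\ge cn$. Given the event, every pair other than the $n$ planted ones contains an unconditioned trajectory, so its weight has mean at most $C\eps^d$. The conditional mean of $\sum_{i,j}h_{ij}$ is thus at most $C(n+\lambda)\le C\lambda$. Hence $\omega_1\ge cn/\lambda\ge c\eta/\Lambda$ with conditional probability at least $1/2$. This proves \eqref{eq:plant}.

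If $\hA[1]=0$, the algorithm resets to $\theta_0$. Otherwise let $i$ be the first index with $\omega_i\ge c\eta/\Lambda$, and condition on the end points and on all $\chi_{i'}$, $i'\ne i$. The event $|\widehat g/(3d)-1|\le\delta$ then confines $\chi_i$ to an interval of length $x\le C\delta\Lambda/\eta$. Such an interval misses $[0,1]$ or $(1+x,\infty)$. So $\chi_i$ falls outside it with probability at least $ce^{-x}$.

Choose $\eta$, and then $\delta<\min\{1/2,|\theta_0-1|\}$, such that $8\eta+C\delta/\eta\le c_0$. We have shown that
\[
\PP(|\theta_{m+1}-1|>\delta\mid\cF_m)\ge ce^{-c_0\Lambda_m}
\]
for large $m$. The conditional Borel--Cantelli lemma finishes the proof.
\end{proof}

For the original algorithm, \eqref{eq:sharp} is therefore necessary and sufficient for convergence in all models with $\kappa=1$. If $\Lambda_m$ is nondecreasing, \eqref{eq:sharp} is equivalent to $\Lambda_m/\log m\to\infty$, because summability forces $me^{-c\Lambda_m}\to0$. So the growth condition in Theorem~\ref{thm:split} is sharp as well.

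\subsection{The cost of convergence}
For $\eps=M^{-1/d}$ we have $\lambda=M$ and $\Lambda=\sqrt{M\log M}$. Then $\Lambda_m/\log m\to\infty$ is equivalent to \eqref{eq:M}.

No other bandwidth does better. Measure the cost of an iteration by $\mathcal C:=M+\lambda$, which accounts for the trajectories and the interacting pairs. If $\lambda\ge1$, then $\nu=\log(M^2/\lambda)\le2\log M$, and so $\Lambda\le\sqrt{2\mathcal C\log\mathcal C}$. Hence $\Lambda_m/\log m\to\infty$ forces $\mathcal C_m$ to satisfy \eqref{eq:M}.

For example, $M_m=\lceil(\log(m+3))^2\rceil$ uses $O(m(\log m)^2)$ trajectories in the first $m$ iterations. Any schedule with $\sum_m1/M_m<\infty$ uses at least $cm^2$. This comparison concerns almost sure convergence, and not the accuracy reached with a given budget.

\section{Applications}\label{sec:appl}

In this section $d=1$, the kernel is also Lipschitz, $\eps_m=1/M_m$, and the reverse chain is canonical. We take $\cK_j=B(\theta)=\Theta$, a compact interval in $(0,\infty)$.

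\subsection{Ornstein--Uhlenbeck chains}
Let $X_{n+1}=\theta X_n+\zeta_{n+1}$ with standard normal noise. Up to scaling, this is the benchmark example of \cite{BMS}. For $\theta\ne1$ it violates the Gaussian bound assumed there, since $p^\theta(x,\theta x)$ does not depend on $x$.

Each reverse step has weight $1/\theta$, and $f^\theta$, $b^\theta$ are multiples of nondegenerate Gaussian densities. The statistic $(\sum X_nX_{n+1},\sum X_n^2)$ is quadratic, so $\kappa=1$. On $\{\sigma_2>0\}$, the maximizer $\bar\theta(\sigma)$ is the point of $\Theta$ nearest to $\sigma_1/\sigma_2$. As $l$ is analytic, $l(\Gamma)$ is finite. By Theorem~\ref{thm:joined}, $\operatorname{dist}(\theta_m,\Gamma)\to0$ almost surely under \eqref{eq:M}.

\subsection{Autoregression with Cauchy noise}
Now let the $\zeta_n$ be standard Cauchy variables. The chain has no mean, and the model is not an exponential family. The densities are bounded and the weights are as before. Moreover,
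\[
\Bigl|\log\frac{p^{\theta'}(x,y)}{p^{\theta''}(x,y)}\Bigr|\le2\log(1+|x||\theta'-\theta''|)\le2|x|^{1/2}|\theta'-\theta''|^{1/2}.
\]
Every coordinate of $U$ and $V$ has a Cauchy law, and hence a moment of order $3/4$. So Assumption~\ref{ass:split} holds with $a=1/2$ and $\Psi(\theta)=\theta$. The continuity in $L^1$ follows from Scheff\'e's lemma.

The multi-step densities are Cauchy densities whose location and scale are polynomials in $\theta$, so $l$ is analytic. The complete score is bounded by $\sum|X_n|$. This is integrable under the bridge law, whose marginal densities are $O(x^{-4})$. Hence $Q(\cdot,\theta)$ is differentiable and $l(\Gamma)$ is finite. By Theorem~\ref{thm:split}, the split algorithm with $M_m=\lceil(\log(m+3))^2\rceil$ satisfies $\operatorname{dist}(\theta_m,\Gamma)\to0$ almost surely.

\subsection{A warning about joined trajectories}
By Theorem~\ref{thm:joined}, the condition $\log M_m/\log\log m\to\infty$ suffices for every $\kappa$. We do not claim that the exponent $1/\kappa$ is optimal when $\kappa>1$. However, some dependence on the model is unavoidable, and Theorem~\ref{thm:split} is false for the joined E-step.

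\begin{proposition}\label{prop:warning}
For every $A>0$ there is a model with finite $\Gamma$ that satisfies Assumptions 5.1 and 5.2 of \cite{BMS} and Assumptions~\ref{ass:basic}, \ref{ass:level} and \ref{ass:split} above, and has the following property. If $M_m\to\infty$ and $M_m\le(\log m)^A$ for large $m$, then (C3) fails almost surely for the joined E-step.
\end{proposition}

\begin{proof}
Fix an integer $k>4A$ and put $W(z):=z^{2k}\sin^2z$. Let $X$ be the random walk with increment density $\pi_\theta(z)\propto\exp(-z^2-\theta W(z))$, $\theta\in[1,2]$. We observe $X_0=0$ and $X_3=y$, and take $n^*=1$. The derivatives of $\pi_\theta$ are bounded by polynomials times $e^{-z^2}$, the weights equal one, and the complete log-likelihood is strictly concave in $\theta$. The stated assumptions follow.

The function $y\mapsto\partial_\theta p^\theta_{0,3}(0,y)|_{\theta=1}$ has integral zero. It does not vanish identically, since its Fourier transform $3\widehat\pi_\theta^2\,\partial_\theta\widehat\pi_\theta$ is a product of nonzero entire functions. Choose $y$ where it is positive. Then $l'(1)>0$, so $1\notin\Gamma$. Since $l$ is analytic and nonconstant, $\Gamma$ is finite. The M-step returns $1$ whenever the estimate of $S=\sum_nW(X_{n+1}-X_n)$ exceeds a fixed constant.

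Let $M$ be large and $R:=\lceil M^{2/k}\rceil$, so that $R^{-k}\le\eps^2$. Write $u$ and $(v_1,v_2)$ for the first forward and the first reverse trajectory. Consider the event
\[
|v_2-y-\pi R|\le R^{-k},\qquad|v_2-v_1-\pi R|\le R^{-k},\qquad\frac{r_0\eps}4\le u-y\le\frac{r_0\eps}2 .
\]
On this event $W$ is bounded at all three simulated increments. Its probability is therefore at least $c\eps R^{-2k}e^{-2(\pi R+1)^2}\ge e^{-CR^2}$. Also $|v_1-u|\le r_0\eps$, so $h_{11}\ge c$.

The joined path contains the increment $v_2-u$, for which $W(v_2-u)\ge cR^{2k}\eps^2\ge cM^2$. As in the proof of \eqref{eq:plant}, $\sum_{i,j}h_{ij}\le CM$ with conditional probability at least $1/2$. Since $W\ge0$, the estimate of $S$ is then at least $cM$, and the next iterate equals $1$. Finally, $R^2=o(\log m)$ for $M=M_m$, so these probabilities are not summable. By the conditional Borel--Cantelli lemma, $\theta_m=1\notin\Gamma$ infinitely often.
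\end{proof}

\end{document}
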